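# THE SHORTEST TABLE OF ε-SUBOPTIMAL VECTORS IN THE PARAMETRIC KNAPSACK PROBLEM WITH A FIXED NUMBER OF VARIABLES

Claude

*Autonomous unpublished manuscript*

The answer to an integer programming problem with a parameter θ in the right-hand side is a table. Each row gives an interval of θ and an integer vector to be used on it. Hrouda [1] requires this vector only to be within a tolerance ε of the optimum. His algorithm ΠPB moves from left to right and keeps a vector as long as the tolerance permits. He proves, under suitable assumptions, that the resulting table is finite. Here we ask how hard it is to tell how many rows are needed, and where the algorithm will change its vector.

For pure integer problems with one varying budget constraint and a fixed number of variables, the *exact* table is well understood. Each row can be found in polynomial time [5]. The rows may be exponentially many, but they can be counted in polynomial time [6], [7].

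With a tolerance, a greedy rule is known to give a smallest solution set in closely related settings: for two objectives [3], and for parametric linear programs with nested feasible regions [4]. The hardness results of [3] concern NP and problems of growing dimension. With bounded numbers of both variables and constraints, Nguyen and Pak [8] obtained hardness for each level of the polynomial hierarchy, using quantified systems whose size grows with the level.

It turns out that the tolerance changes the counting problem completely. With all data written in binary, we prove the following.

a) Consider the knapsack problem
$$\max\{ay \mid ay\le\theta,\ y\ge 0\text{ integer}\}$$
with **23 variables**. It is PSPACE-complete to decide whether a given number of rows suffices on a given interval. It is also PSPACE-complete to decide whether ΠPB, started at 0, changes its vector at a given point (Theorem 5.1).

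b) The first of these questions belongs to PSPACE for every mixed problem of [1] with rational data whose integer vectors are the integer points of a polytope (Theorem 1.1). Thus one constraint with 23 coefficients already has the full difficulty of that class.

c) For pure integer problems with one varying budget constraint, and for every $k$, there is a table at most $1+2/k$ times as long as the shortest, each row of which is found by solving $O(k)$ integer programs. If the number of variables is fixed, the least number of rows has a fully polynomial randomized approximation scheme (Theorems 6.1 and 6.2).

PSPACE-hardness is known for iterated linear constraint loops of fixed size [9]. Such a loop can encode the tape of a machine and rewrite it. The step of ΠPB on a knapsack, in contrast, is an order-preserving map of the line. The main work, in Sections 3 and 4, is to read a program of arbitrary length using only order-preserving steps and a bounded number of coefficients.

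Three ingredients come from elsewhere. Section 2 adapts the evaluation of formulas by non-crossing paths [10], [11]. Section 5 uses the classical aggregation of equations [12]. Section 6 uses a variant of the shifting method [13], which was applied to other PSPACE-hard problems in [14].

*Remark.* In the hard instances both ε and the number of rows are exponentially large. We do not claim that 23 is the least possible number of variables.

## 1. TABLES AND GREEDY SEQUENCES

As in [1], the problem $P(\theta)$ is
$$\bar\varphi(\theta)=\max\{cx+dy \mid Ax+By=b+\theta h,\ x\ge0,\ y\in Y\},$$
where $Y$ is a set of integer vectors. The optimal value for fixed $y$ is denoted by $\varphi(y,\theta)$. A vector $y\in Y$ is *ε-suboptimal* at θ if $\varphi(y,\theta)$ is finite and $\varphi(y',\theta)<\varphi(y,\theta)+\varepsilon$ for all $y'\in Y$.

We write $\langle\alpha,\beta)$ for a half-open interval. The symbol $[\mathcal S]$ is 1 if the statement $\mathcal S$ is true and 0 otherwise.

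**Definition 1.1.** *An ε-table with $N$ rows on $\langle\theta_0,\theta^*)$ consists of points $\theta_0=\tau_0<\dots<\tau_N=\theta^*$ and vectors $y_1,\dots,y_N$ such that $y_i$ is ε-suboptimal throughout $\langle\tau_{i-1},\tau_i)$. The least such $N$ is denoted by $N_\varepsilon$. If there is no table, $N_\varepsilon=+\infty$.*

**Theorem 1.1.** *If all data are rational and $Y$ is the set of integer points of a given rational polytope, then deciding whether $N_\varepsilon\le N$ is in* PSPACE.

Proof. If the dual of the linear part is infeasible, no vector is ε-suboptimal. Otherwise put $q(y,\theta)=b+\theta h-By$. By LP duality ([1], Lemmas 1.1–1.5), there are finitely many vectors $u^{(i)},v^{(j)},w^{(j)}$, each of polynomial size, such that
$$\varphi(y,\theta)=dy+\min_i u^{(i)}q(y,\theta)$$
when all $v^{(j)}q(y,\theta)\ge0$ and all $w^{(j)}q(y,\theta)=0$, and $\varphi(y,\theta)=-\infty$ otherwise.

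Hence the ε-suboptimality of $y$ is determined by the signs of affine functions of θ with coefficients of polynomial size. Let $\mathcal R$ be the set of all rationals in the closed interval from $\theta_0$ to $\theta^*$ whose size is at most a polynomial bound. Choose the bound so that $\mathcal R$ includes both endpoints and all roots in this interval of those functions that are not constant. Between consecutive points of $\mathcal R$, the set of ε-suboptimal vectors does not change. We may therefore round each $\tau_i$ up to $\mathcal R$ and delete empty rows.

Now guess the rows one at a time and count them. Check each row, by linear programming, against all $y'\in Y$, at all its points in $\mathcal R$ and at the midpoints of its gaps. This takes polynomial space, and NPSPACE = PSPACE [16]. Q.E.D.

From now on we consider a special class.

**Definition 1.2.** *A budget problem is*
$$\bar\varphi(\theta)=\max\{dy\mid x+ay=\theta,\ x\ge0,\ y\in Y\},$$
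*where $Y$ is the set of integer points of a rational polytope in $n$-space, the data $a,d,\varepsilon,\theta_0,\theta^*$ are integer, and $P(\theta_0)$ is feasible. The knapsack problem is the case $d=a>0$, $Y=\mathbb Z_+^n$.*

In the knapsack problem we may add the redundant condition $ay\le\theta^*$, so that it is indeed a budget problem. For a budget problem, $\bar\varphi$ is nondecreasing and $\bar\varphi(\theta)=\bar\varphi(\lfloor\theta\rfloor)$. Put
$$V=\{\bar\varphi(\theta)\mid\theta\in\langle\theta_0,\theta^*)\},\qquad \vartheta(w)=\min\{\theta\ge\theta_0\mid\bar\varphi(\theta)\ge w\}.$$
For the knapsack problem let $\Sigma=\{ay\mid y\in\mathbb Z_+^n\}$. If $\theta_0\in\Sigma$, then $V=\Sigma\cap\langle\theta_0,\theta^*)$.

The *greedy sequence* of a set of integers bounded from below starts with its least element. Each term $v$ is followed by the least element which is at least $v+\varepsilon$, if there is one. The next lemma is the usual greedy argument (cf. [3], [4]).

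**Lemma 1.1.** *Consider a budget problem.*

a) *If $w_1<\dots<w_N$ belong to $V$ and the intervals $\langle w_i,w_i+\varepsilon)$ cover $V$, then the points $\tau_{i-1}=\vartheta(w_i)$ and optimal vectors $y_i$ at these points form an ε-table.*

b) *$N_\varepsilon$ equals the length of the greedy sequence of $V$. This is also the least number of intervals $\langle w,w+\varepsilon)$ covering $V$.*

Proof. a) We have $w_1=\min V$ and $dy_i=w_i$. On the $i$-th row, $y_i$ is feasible and $\bar\varphi(\theta)$ lies in $V$ below $w_{i+1}$, if $i<N$. In all cases the covering property gives $\bar\varphi(\theta)<w_i+\varepsilon$.

b) The greedy sequence satisfies the assumption of a). An interval $\langle w,w+\varepsilon)$ contains at most one of its terms. Finally, $y$ can be ε-suboptimal at θ only if $\bar\varphi(\theta)\in\langle dy,dy+\varepsilon)$. Q.E.D.

**Lemma 1.2.** *Apply* ΠPB *to a knapsack problem with $\theta_0\in\Sigma$, starting from an optimal vector (which is automatic for $\theta_0=0$). Then its rows begin exactly at the terms of the greedy sequence of $V$. In particular, its table is a shortest one.*

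Proof. Suppose $ay_p=\theta_p$. The function $\varphi(y_p,\cdot)$ is constant to the right of $\theta_p$, so it has no finite critical point there. The elementary parametric problem of [1] then asks for the least $\theta<\theta^*$ such that $\theta_p+\varepsilon\le ay\le\theta$ for some $y$. Its solution is the next greedy term $\theta_{p+1}$. Every vector attaining it satisfies $ay_{p+1}=\theta_{p+1}$. Q.E.D.

## 2. PROGRAM FOR A QUANTIFIED FORMULA

Deciding the truth of a sentence
$$\mathsf Q_\nu z_\nu\ \cdots\ \mathsf Q_1z_1\ F(z_1,\dots,z_\nu),\tag{2.1}$$
with $\mathsf Q_k\in\{\exists,\forall\}$ and $F$ in conjunctive normal form (CNF), is PSPACE-complete [15]. We assume that $\nu\ge1$ and that $F$ and its clauses are nonempty. The $z_k$ will be the binary digits of a *round number* $r$, that is, $z_k=\lfloor r/2^{k-1}\rfloor\bmod2$.

The *basic operations* on an integer state σ are
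$$\sigma\mapsto\sigma+[\sigma\ge c],\qquad \sigma\mapsto\sigma+[\sigma<c],\qquad \sigma\mapsto\sigma+z_k,\qquad\sigma\mapsto\sigma+(1-z_k),$$
where $c$ is an integer constant. A *program* is a finite sequence of basic operations and translations by integer constants.

**Lemma 2.1.** *Let $I$ be a finite interval of integers. Each of the following maps is realized on $I$ by a program, which can be constructed in time polynomial in $|I|$, the size of the description of the map and, in* a), *$\max f-\min f$.*

a) *Any nondecreasing map $f:I\to\mathbb Z$ independent of $r$.*

b) *The map $\sigma\mapsto\sigma+G$, where $G(z)\in\{0,1\}$ is a formula in conjunctive or disjunctive normal form.*

c) *The conditional move $(c\to c\pm1\mid G)$, where $G$ is in CNF. It sends $c$ to $c\pm1$ if $G$ is true, and changes nothing else.*

Proof. a) Treat the pairs $\sigma-1,\sigma$ one at a time. Before a pair is treated, the images of its two points are at distance 1. Take for $c$ the current image of σ. The first basic operation increases this distance by 1, and the second reduces it to 0. Neither changes the distance of any other consecutive pair. In this way we make every distance equal to $f(\sigma)-f(\sigma-1)$. A translation completes the program.

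b) For $G_1,\dots,G_m\in\{0,1\}$ we have
$$\Big\lfloor\frac{m\sigma+\sum G_i}{m}\Big\rfloor=\sigma+\bigwedge G_i,\qquad\Big\lceil\frac{m\sigma+\sum G_i}{m}\Big\rceil=\sigma+\bigvee G_i .$$
Multiplication by $m$ and both rounded divisions are covered by a). Only two levels of this construction are needed, so all intervals involved have polynomial length.

c) For the upward move, apply $\sigma\mapsto2\sigma+G$ and then the map $2\sigma+i\mapsto\sigma+[\sigma=c,\ i=1]$, where $i\in\{0,1\}$. For the downward move, apply $\sigma\mapsto2\sigma+(1-G)$ and then $2\sigma+i\mapsto\sigma-[\sigma=c,\ i=0]$. In both cases the last map is nondecreasing and independent of $r$. Q.E.D.

Let $I=\{-\nu-1,\dots,\nu+1\}$. Put $e_k=1$ if $\mathsf Q_k=\exists$ and $e_k=-1$ otherwise. One *round* consists of the following stages.

Stage 0. Apply $(0\to1\mid F)$. Then send 0 to $-1$ unconditionally.

Stage $k$ $(k=1,\dots,\nu)$. If $z_1=\dots=z_{k-1}=1$ and $z_k=0$, send $-e_kk$ to 0 by $k$ successive unit moves. If $z_1=\dots=z_k=1$, send $k$ to $k+1$ and $-k$ to $-k-1$.

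A round maps $I$ into $I$. By Lemma 2.1 it is realized on $I$ by a program of polynomial length.

**Lemma 2.2.** *The rounds $r=0,1,\dots,2^\nu-1$, executed in this order, send $0$ to $\nu+1$ if* (2.1) *is true, and to $-\nu-1$ otherwise.*

Proof. Fix $k$ and the digits $z_{k+1},\dots,z_\nu$. By a *$k$-run* we mean the $2^k$ consecutive rounds with these digits, the last of them stopped after Stage $k$. We claim that a $k$-run fixes every state with $|\sigma|\ge k+1$, and sends 0 to $k+1$ or $-(k+1)$ according as $\mathsf Q_kz_k\cdots\mathsf Q_1z_1F$ is true or false.

This is clear for $k=0$. For $k\ge1$, a $k$-run consists of four parts:

1. the $(k-1)$-run with $z_k=0$;
2. the first alternative of Stage $k$, the later stages of that round being idle because $z_k=0$;
3. the $(k-1)$-run with $z_k=1$;
4. the second alternative of Stage $k$.

None of them moves a state with $|\sigma|\ge k+1$. Part 1 sends 0 to $\pm k$. If the result is $e_kk$, the quantifier is already decided, and parts 2 and 3 leave the state unchanged. Otherwise part 2 returns the state to 0, and part 3 decides the quantifier. Part 4 turns $\pm k$ into $\pm(k+1)$. The case $k=\nu$ is our assertion. Q.E.D.

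We now normalize the program. Shift the states by $\nu+1$. Move all translations to the end of the round, adjusting the thresholds $c$ accordingly. A round then consists of basic operations $o_0,\dots,o_{J-1}$ followed by the subtraction of an integer δ. Here $J\ge2$ is polynomially bounded, and at least one operation adds a literal.

The computation starts at $\sigma=\nu+1$. It ends at $2\nu+2$ if (2.1) is true and at 0 otherwise. Every round starts between 0 and $2\nu+2$, and every basic operation adds 0 or 1. Hence, throughout the computation,
$$0\le\sigma<W:=2\nu+3+J .$$
We may therefore assume $0\le c\le W$ for all thresholds.

## 3. MAPPING $g$

In this section the $J$ operations are replaced by one nondecreasing map. The program becomes the digit string of an integer, which the map shifts past a fixed reading position. Put
$$H=2^\nu W,\qquad M=2^{\nu+2}H,\qquad K=M^{J-1}.$$
To the operation $o_j$ we assign a digit $D_j(r)$:

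| $o_j$ adds | $D_j(r)$ |
|---|---|
| $[\sigma\ge c]$ | $H-c$ |
| $[\sigma<c]$ | $2H-c$ |
| $z_k$ | $2^{1-k}Hr$ |
| $1-z_k$ | $2^{1-k}Hr+H$ |

For $0\le r\le2^\nu$ these are integers with $0\le D_j(r)<M$. For $0\le\sigma<W$,
$$\text{the amount added by }o_j\text{ in round }r\text{ is }\Big\lfloor\frac{D_j(r)+\sigma}{H}\Big\rfloor\bmod2.\tag{3.1}$$
In the first two cases this follows from $-H\le\sigma-c<H$. In the last two it follows from $\sigma<2^{1-k}H$, which gives $\lfloor(2^{1-k}Hr+\sigma)/H\rfloor=\lfloor r/2^{k-1}\rfloor$.

The essential point is that the whole digit string
$$D(r)=\sum_{j=0}^{J-1}D_j(r)M^{J-1-j}$$
is an *affine* function of $r$. Its coefficients are integers and its slope is positive.

Write an integer $s\ge0$ as $s=Wu+\sigma$ with $0\le\sigma<W$, and define
$$g(s)=WMu+\sigma+\beta,\qquad\text{where}\quad \beta=\Big\lfloor\frac{u+K\sigma}{KH}\Big\rfloor\bmod2.\tag{3.2}$$
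The map $g$ is nondecreasing. Indeed, if $\sigma<W-1$, then passing from $s$ to $s+1$ increases σ by 1 and decreases β by at most 1. If $\sigma=W-1$, then $g(s)\le WMu+W\le WM(u+1)\le g(s+1)$.

At the end of a round we restore the digit string by a translation. Define
$$\omega(r)=W\big(M^JD(r)-D(r+1)\big)+\delta=\omega_0+\omega_1r.$$
For $\ell=Jr+j$ with $0\le r\le2^\nu$ and $0\le j<J$, put
$$g_\ell(s)=g(s)-[j=J-1]\,\omega(r).$$
Each $g_\ell$ is nondecreasing. Finally, put
$$L=2^\nu J,\qquad S=WM^{2J},\qquad s_0=WD(0)+\nu+1,\qquad s^+=WD(2^\nu)+2\nu+2.$$

**Lemma 3.1.** *The sequence $s_{\ell+1}=g_\ell(s_\ell)$ satisfies $s_0\le s_\ell\le S$ for $0\le\ell\le L$. Moreover, $s_L=s^+$ if* (2.1) *is true, and $s_L=s^+-2\nu-2$ otherwise.*

Proof. Let $\sigma_\ell$ be the state of the program just before operation $j$ of round $r$, and let $\sigma_L$ be the final state. We show by induction that
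$$s_\ell=WM^jD(r)+\sigma_\ell.\tag{3.3}$$
For $u=M^jD(r)$ we have $\lfloor u/K\rfloor\equiv D_j(r)\pmod M$. Also
$$\Big\lfloor\frac{u+K\sigma}{KH}\Big\rfloor=\Big\lfloor\frac{\lfloor u/K\rfloor+\sigma}{H}\Big\rfloor .$$
Since $2H$ divides $M$, (3.1) shows that β in (3.2) is the amount added by $o_j$. This proves the induction step for $j<J-1$. For $j=J-1$, subtracting $\omega(r)$ replaces $M^JD(r)$ by $D(r+1)$ and subtracts δ from the state, as required.

The upper bound follows from (3.3) and $D(r)<M^J$. For $r=0$ the lower bound holds because $\sigma_\ell\ge\sigma_0$. For $r\ge1$ it holds because $WD(r)\ge WD(0)+W>s_0$. The value of $s_L$ follows from Lemma 2.2. Q.E.D.

## 4. SET $V^*$

The greedy rule can only round upwards, whereas $g_\ell$ multiplies by a large factor. We therefore carry out each application of $g_\ell$ slowly. All points move at unit speed, and each stops on reaching its image. Since $g_\ell$ is nondecreasing, no point overtakes another.

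Put
$$C=MS+|\omega(0)|+|\omega(2^\nu)|,\qquad T=4C+1,\qquad\varepsilon=2C(L+J+3).$$
For $0\le s\le S$ we have $0\le g(s)-s\le MS$, and hence
$$|g_\ell(s)-s|\le C.\tag{4.1}$$
For integers in the ranges
$$0\le\ell<L+J,\qquad0\le t\le4C,\qquad s_0\le s\le S,\tag{4.2}$$
define
$$p(\ell,t,s)=2C\ell+\min\{2s+t,\ 2g_\ell(s)+2C\}.$$
This function is nondecreasing in $s$. By (4.1) and $S\le C$, it satisfies $0\le p<\varepsilon$ and
$$p(\ell,0,s)=2C\ell+2s,\qquad p(\ell,4C,s)=2C(\ell+1)+2g_\ell(s).\tag{4.3}$$
Let $V^*$ be the set of all numbers
$$\varepsilon(T\ell+t)+p(\ell,t,s)$$
with $\ell,t,s$ in the ranges (4.2). Put $v^+=\varepsilon TL+2CL+2s^+$.

**Lemma 4.1.** *The least element of $V^*$ is $2s_0$. If* (2.1) *is true, the greedy sequence of $V^*$ contains $v^+$ and has $TL$ terms below $v^+$. If* (2.1) *is false, the sequence does not contain $v^+$ and has $TL+1$ terms below it.*

Proof. Call $i=T\ell+t$ the *layer* of an element and $p$ its *offset*. Layer $i$ lies in $\langle\varepsilon i,\varepsilon(i+1))$. Suppose a greedy term has layer $i$ and offset $p$, and layer $i+1$ contains an offset at least $p$. Then the next term lies in layer $i+1$ and has the least such offset.

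We show that for $T\ell+t\le TL$ the greedy sequence has exactly one term in layer $T\ell+t$, with offset $p(\ell,t,s_\ell)$. In layer 0 the least element is $2s_0$, by (4.3). Now let the current offset be $p=p(\ell,t,s_\ell)$, with $\ell<L$.

Suppose first that $t<4C$. The number $p'=p(\ell,t+1,s_\ell)$ equals $p$ or $p+1$. If $p'=p$, there is nothing to prove. If $p'=p+1$, then $p=2C\ell+2s_\ell+t$. For $s<s_\ell$ we get
$$p(\ell,t+1,s)\le2C\ell+2s+t+1<p,$$
while for $s\ge s_\ell$ we get $p(\ell,t+1,s)\ge p'$. Hence the next offset is $p'$.

If $t=4C$, then (4.3) gives $p=p(\ell+1,0,s_{\ell+1})$. By Lemma 3.1 this offset occurs in the next layer, so it is chosen.

Thus the term number $TL+1$ is $\varepsilon TL+2CL+2s_L$. It equals $v^+$ if (2.1) is true and $v^+-4(\nu+1)$ otherwise. The preceding terms lie below $\varepsilon TL$. In the false case the following term exceeds $v^+$, since $\varepsilon>4(\nu+1)$. Q.E.D.

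**Lemma 4.2.** *One can construct in polynomial time a nonempty bounded polyhedron $\{y\in\mathbb R^{23}\mid Ey=e,\ y\ge0\}$ and an affine function $fy+f_0$, all with integer data, such that $V^*$ is the set of values of this function at the integer points of the polyhedron.*

Proof. Take 13 nonnegative integer variables
$$r',\ r'',\ j',\ \zeta;\qquad s',\ \sigma,\ \kappa,\ \beta,\ \rho;\qquad t,\ \xi,\ \eta,\ \chi .$$
We use the following abbreviations for affine expressions in them:
$$r=r'+r'',\qquad j=j'+(J-1)\zeta,\qquad\ell=Jr+j,\qquad s=s_0+s',$$
$$u=KH(2\kappa+\beta)+\rho-K\sigma,\qquad\gamma=WMu+\sigma+\beta-\omega_0\zeta-\omega_1r''.$$
Impose ten inequalities and two equations:
$$r'\le2^\nu(1-\zeta),\qquad r''\le2^\nu\zeta,\qquad j'\le(J-2)(1-\zeta);\tag{4.4}$$
$$s\le S,\qquad\sigma\le W-1,\qquad\beta\le1,\qquad\rho\le KH-1,\qquad s=Wu+\sigma;\tag{4.5}$$
$$t\le4C,\qquad\xi\le4C\chi,\qquad\eta\le4C(1-\chi),\qquad2s+t-\xi=2\gamma+2C-\eta.\tag{4.6}$$
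The affine function is $\varepsilon(T\ell+t)+2C\ell+2s+t-\xi$.

By (4.4), ζ is 0 or 1. If $\zeta=0$, then $r''=0$ and $j\le J-2$. If $\zeta=1$, then $r=r''$ and $j=J-1$. So the solutions of (4.4) correspond exactly to the values of ℓ in (4.2), and
$$\omega_0\zeta+\omega_1r''=[j=J-1]\,\omega(r).$$

For each $s$ in (4.2), the system (4.5) has exactly one solution. In it, $u$ and σ are the quotient and remainder of $s$ modulo $W$, and β is as in (3.2). Hence $\gamma=g_\ell(s)$.

By (4.6), χ is 0 or 1, so one of $\xi,\eta$ vanishes. Both sides of the last equation then equal $\min\{2s+t,2\gamma+2C\}$. Conversely, by (4.1) the two arguments of this minimum differ by at most $4C$, so suitable $\xi,\eta,\chi$ exist. The set of values is therefore $V^*$.

Ten slack variables bring the system to the required form, with 23 variables. Over the reals, the inequalities bound every variable except κ, and the equation in (4.5) then bounds κ. All constants have $O(J\log M)$ binary digits. Q.E.D.

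## 5. KNAPSACK PROBLEM WITH 23 VARIABLES

It remains to pass to a single constraint. We need a form of the aggregation of [12] that preserves a whole interval of values.

**Lemma 5.1.** *Let $\mathcal P=\{y\in\mathbb R^n\mid Ey=e,\ y\ge0\}$ be nonempty and bounded. Let $E,e,f,f_0$ and $R\ge1$ be integer. One can compute in polynomial time positive integers $a_1,\dots,a_n$ and an integer Θ such that, for every integer $v$ with $|v|\le R$,*
$$\Theta+v\in\Sigma\iff v=fy+f_0\ \text{ for some }y\in\mathcal P\cap\mathbb Z^n.$$

Proof. The system $Ey=0$, $y\ge0$ has only the zero solution. By Gordan's theorem, some integer combination of the rows of $E$ has all components positive, and it can be found by linear programming. Append the corresponding equation as the last row, say the $m$-th.

Let Γ be the sum of $R$ and the absolute values of all entries of $E,e,f,f_0$. Put $\Lambda=4\Gamma^2$ and
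$$a=f+\sum_{i=1}^m\Lambda^iE_i,\qquad\Theta=-f_0+\sum_{i=1}^m\Lambda^ie_i .$$
Then $a_j\ge\Lambda^m-\Gamma\Lambda^{m-1}\ge\Lambda^m/2$ for every $j$. The equation $ay=\Theta+v$ reads
$$(fy+f_0-v)+\sum_{i=1}^m\Lambda^i(E_iy-e_i)=0.\tag{5.1}$$
This gives the implication from right to left.

Conversely, let $y\in\mathbb Z_+^n$ satisfy (5.1). Since $\Theta+v\le\Gamma\Lambda^m$, we have $\sum y_j\le2\Gamma$. Every bracket in (5.1) is then an integer of absolute value at most $2\Gamma^2+\Gamma<\Lambda$. Reducing modulo Λ repeatedly shows that all brackets vanish. Q.E.D.

**Theorem 5.1.** *Fix $n\ge23$ and consider the knapsack problem with $n$ variables and data in binary. The following problems are* PSPACE*-complete under polynomial many-one reductions.*

a) *Given $a,\varepsilon,\theta_0,\theta^*$ and $N$, decide whether $N_\varepsilon\le N$.*

b) *Given $a,\varepsilon$ and a positive integer θ, decide whether* ΠPB, *applied on $\langle0,\theta+1)$, begins a row at θ. Equivalently, decide whether θ belongs to the greedy sequence of the semigroup Σ.*

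*Computing $N_\varepsilon$ is* PSPACE*-hard under polynomial Turing reductions even when $\theta_0=0$.*

Proof. Problem a) is in PSPACE by Theorem 1.1. For b), the equivalence is Lemma 1.2, and the greedy sequence can be generated term by term in polynomial space.

For hardness it suffices to take $n=23$, since a coefficient may be repeated. Apply Lemma 5.1 to the system of Lemma 4.2 with $R=v^+$. Put
$$\theta_0=\Theta+2s_0,\qquad\theta^*=\Theta+v^+ .$$
Between $\Theta-v^+$ and $\Theta+v^+$ inclusive, the sets Σ and $\Theta+V^*$ coincide. In particular $\theta_0\in\Sigma$. By Lemmas 1.1 and 4.1, $N_\varepsilon=TL$ if (2.1) is true and $N_\varepsilon=TL+1$ otherwise. This proves a).

Since $v^+\ge\varepsilon$ and $2s_0=\min V^*$, the semigroup has no element strictly between $\theta_0-\varepsilon$ and $\theta_0$. Also $\theta_0>0$, because the zero vector does not satisfy the system of Lemma 4.2. Hence the last term below $\theta_0$ of the greedy sequence of Σ is at most $\theta_0-\varepsilon$, and the next term is $\theta_0$. From there up to $\theta^*$ the sequence is the translate of the one in Lemma 4.1. It contains $\theta^*$ if and only if (2.1) is true, which proves b).

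The same argument shows that $N_\varepsilon$ on $\langle\theta_0,\theta^*)$ is the difference of its values on $\langle0,\theta^*)$ and $\langle0,\theta_0)$. This proves the last assertion. Q.E.D.

The theorem carries over to the multiplicative approximation of Pareto sets [2], [3]. Let $f_1>0$ be minimized and $f_2>0$ be maximized. A set of feasible points is a $(1+\alpha)$-*Pareto set* if, for each feasible $y$, it contains a $y'$ with $f_1(y')\le(1+\alpha)f_1(y)$ and $(1+\alpha)f_2(y')\ge f_2(y)$.

**Corollary 5.1.** *For integer linear programs with two affine objectives, 23 nonnegative variables and two further inequalities, with α in binary, it is* PSPACE*-hard to decide whether there is a $(1+\alpha)$-Pareto set of at most $N$ points.*

Proof. In the instance above, take the feasible set $\{y\in\mathbb Z^{23}_+\mid\theta_0\le ay\le\theta^*-1\}$, and put
$$f_1=ay,\qquad f_2=ay+(\varepsilon-1)\theta^*,\qquad\alpha=1/\theta^* .$$
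Let $v=ay$ and $w=ay'$. The two conditions read $w\le v+v/\theta^*$ and $v-w\le\varepsilon-1+w/\theta^*$. By integrality they say $v\in\langle w,w+\varepsilon)$. The least size of a Pareto set is therefore $N_\varepsilon$, by Lemma 1.1. Q.E.D.

## 6. ALGORITHM R

The hardness comes from the fact that a row of ΠPB can depend on exponentially many earlier rows. We now show that this dependence can be cut off at a small cost in length. Throughout this section $P(\theta)$ is a budget problem.

Call $\langle i\varepsilon,(i+1)\varepsilon)$ the *cell* $i$, and call it *occupied* if it meets $V$. Let $N^\circ$ be the number of occupied cells. A cell contains at most one greedy term, and an interval $\langle w,w+\varepsilon)$ meets at most two cells. Hence
$$N^\circ/2\le N_\varepsilon\le N^\circ.\tag{6.1}$$

Fix an integer $k\ge1$. An occupied cell $i$ is a *restart cell* if $k$ divides $i$ and the cells $i-k,\dots,i-1$ are all occupied. Split each maximal run of consecutive occupied cells just before each of its restart cells, and call the resulting parts *segments*. A segment has fewer than $2k$ cells, since among $2k$ consecutive occupied cells one of the last $k$ is a restart cell.

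For each segment, form the greedy sequence of the part of $V$ lying in it. Let $V_k$ be the union of these sequences. By Lemma 1.1 a), $V_k$ defines an ε-table. The following algorithm finds the row of this table containing a given θ.

Step (A). Compute $\bar\varphi(\theta)$ and its cell.

Step (B). Test which of the $3k$ cells on either side are occupied. From this, determine the segment containing $\bar\varphi(\theta)$.

Step (C). Form the greedy sequence of $V$ in this segment. Append the first element of $V$ beyond the segment, if there is one. Let $w$ be the last term not exceeding $\bar\varphi(\theta)$, and let $w'$ be the next term.

Step (E). Return an optimal vector of $P(\vartheta(w))$ and the interval $\langle\vartheta(w),\vartheta(w'))$. If $w'$ does not exist, the right endpoint is $\theta^*$.

**Theorem 6.1.** *For every budget problem, the table defined by $V_k$ has at most $(1+2/k)N_\varepsilon$ rows. Algorithm* R *finds its row at any given θ by solving $O(k)$ integer programs over $Y$, each with one additional linear constraint.*

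Proof. Let Φ be the number of restart cells. The blocks of $k$ cells preceding different restart cells are disjoint and occupied. By (6.1),
$$\Phi\le N^\circ/k\le2N_\varepsilon/k.$$

Consider the $N_\varepsilon$ disjoint intervals $\langle v,v+\varepsilon)$ given by the greedy sequence of $V$. Each of them meets at most two segments. It meets two only if it contains the left endpoint of a restart cell, and this happens for at most Φ intervals. So the parts of $V$ in the individual segments can be covered separately by $N_\varepsilon+\Phi$ intervals in total. The greedy cover of each part is a smallest one, whence $|V_k|\le N_\varepsilon+\Phi$.

For an integer $w$ we have
$$\vartheta(w)=\max\big\{\theta_0,\ \min\{ay\mid dy\ge w,\ y\in Y\}\big\},$$
with the value $+\infty$ if the inner problem is infeasible. If $\vartheta(w)<\theta^*$, then the least element of $V$ which is at least $w$ equals $\bar\varphi(\vartheta(w))$. Otherwise there is no such element. Thus testing a cell or making one greedy step costs two integer programs, and the algorithm does this $O(k)$ times. Q.E.D.

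We use two published results, valid in every fixed dimension. First, integer programs are solvable in polynomial time [5]. Second, the number of points in the image of the set of integer points of a rational polytope under an integer linear map is computable in polynomial time ([6], Theorems 1.7 and 2.6).

**Theorem 6.2.** *Fix $n$. There is a randomized algorithm which, for a budget problem with $n$ variables and $0<\alpha<1$, returns a number between $(1-\alpha)N_\varepsilon$ and $(1+\alpha)N_\varepsilon$ with probability at least $3/4$. Its running time is polynomial in the input size and $1/\alpha$.*

Proof. We first count occupied cells. Let $i_0$ be the cell of $\bar\varphi(\theta_0)$, and let $i_1>i_0$. Among the integer pairs $(i,\theta)$ with $i_0<i\le i_1$ and $\theta_0<\theta<\theta^*$, define the sets $X$, $X'$, $X''$ by the respective conditions
$$\bar\varphi(\theta)\ge i\varepsilon,\qquad\bar\varphi(\theta-1)\ge i\varepsilon,\qquad\bar\varphi(\theta)\ge(i+1)\varepsilon .$$
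Then $X'\cup X''\subseteq X$. The pairs in $X\setminus(X'\cup X'')$ record the first θ at which $\bar\varphi$ enters each occupied cell $i$. Hence the number of occupied cells with $i_0<i\le i_1$ is
$$|X|-|X'|-|X''|+|X'\cap X''| .$$
The condition $\bar\varphi(\theta)\ge w$ means that some $y\in Y$ has $ay\le\theta$ and $dy\ge w$. So each of the four sets is a projection of the integer points of a polytope of dimension at most $2n+2$, and can be counted in polynomial time.

We can therefore compute $N^\circ$. By bisection on $i_1$ we can also find the occupied cell of any prescribed rank, and thus sample occupied cells uniformly.

Take $k=\lceil6/\alpha\rceil$, so that $N_\varepsilon\le|V_k|\le(1+\alpha/3)N_\varepsilon$. Each occupied cell contains at most one element of $V_k$. Steps (B) and (C) decide in polynomial time whether it contains one. By (6.1), the fraction $|V_k|/N^\circ$ of such cells is at least $1/2$. By Chebyshev's inequality, $O(\alpha^{-2})$ independent samples estimate this fraction within relative error $\alpha/3$, with the required probability. Multiply the estimate by $N^\circ$. The result lies in the stated range, because $(1+\alpha/3)^2\le1+\alpha$. Q.E.D.

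*Remark 6.1.* For $\varepsilon=1$ the ε-suboptimal vectors are exactly the optimal ones and $N_1=N^\circ$. The first part of the proof then recovers the known polynomial count of the rows of the exact table.

## References

a) *parametrization, approximation:*

[1] *Hrouda, J.:* The Benders method and parametrization of the right-hand sides in the mixed integer linear programming problem. Aplikace matematiky 21 (1976), 327–364.

[2] *Papadimitriou, C. H., Yannakakis, M.:* On the approximability of trade-offs and optimal access of web sources. Proc. 41st FOCS (2000), 86–92.

[3] *Diakonikolas, I., Yannakakis, M.:* Small approximate Pareto sets for biobjective shortest paths and other problems. SIAM J. Comput. 39 (2009), 1340–1371.

[4] *Nemesch, L., Ruzika, S., Thielen, C., Wittmann, A.:* Approximation algorithms for right-hand-side parametric linear programming problems. arXiv:2611.09378 (2026).

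b) *fixed dimension:*

[5] *Lenstra, H. W., Jr.:* Integer programming with a fixed number of variables. Math. Oper. Res. 8 (1983), 538–548.

[6] *Barvinok, A., Woods, K.:* Short rational generating functions for lattice point problems. J. Amer. Math. Soc. 16 (2003), 957–979.

[7] *De Loera, J. A., Hemmecke, R., Köppe, M.:* Pareto optima of multicriteria integer linear programs. INFORMS J. Comput. 21 (2009), 39–48.

[8] *Nguyen, D., Pak, I.:* Short Presburger arithmetic is hard. Proc. 58th FOCS (2017); arXiv:1708.08179.

[9] The arithmetic of nontermination in linear constraint loops. arXiv:2612.23692 (2026).

c) *methods, complexity:*

[10] *Barrington, D. A. M., Lu, C.-J., Miltersen, P. B., Skyum, S.:* Searching constant width mazes captures the AC⁰ hierarchy. Proc. STACS (1998), 73–83.

[11] *Allender, E., Barrington, D. A. M., Chakraborty, T., Datta, S., Roy, S.:* Planar and grid graph reachability problems. Theory Comput. Syst. 45 (2009), 675–723.

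[12] *Bradley, G. H.:* Transformation of integer programs to knapsack problems. Discrete Math. 1 (1971), 29–45.

[13] *Hochbaum, D. S., Maass, W.:* Approximation schemes for covering and packing problems in image processing and VLSI. J. ACM 32 (1985), 130–136.

[14] *Marathe, M. V., Hunt, H. B., III, Stearns, R. E., Radhakrishnan, V.:* Approximation algorithms for PSPACE-hard hierarchically and periodically specified problems. SIAM J. Comput. 27 (1998), 1237–1261.

[15] *Stockmeyer, L. J., Meyer, A. R.:* Word problems requiring exponential time. Proc. 5th STOC (1973), 1–9.

[16] *Savitch, W. J.:* Relationships between nondeterministic and deterministic tape complexities. J. Comput. System Sci. 4 (1970), 177–192.

## Summary

We study the least number of rows in a table of ε-suboptimal vectors for an integer program with a parametric right-hand side. For the knapsack problem with 23 variables, profits equal to weights and data in binary, deciding whether a given number of rows suffices is PSPACE-complete. So is predicting where Hrouda's algorithm ΠPB changes its vector. The corresponding count without a tolerance is known to be polynomial. For pure integer problems with one varying budget constraint, there is a table within a factor $1+2/k$ of the shortest, any row of which is found by solving $O(k)$ integer programs. For these problems in fixed dimension, the least length has a fully polynomial randomized approximation scheme.
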